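# Doubly Logarithmic Bits per Amplitude for Fixed-Point Quantum Circuit Emulation with Backtracking

Claude

*Autonomous unpublished manuscript*

## Abstract

State-vector emulators are limited by memory, so the number of bits kept for each amplitude is a central design parameter. For a circuit of $T$ gates and a target error $\varepsilon$, the usual analysis of rounding asks for a word length of about $w=\lceil\log_2(T/\varepsilon)\rceil$. In this paper, we show that $O(\log w)$ bits per amplitude suffice, provided that the emulator may reread the circuit and write its answer to a write-only output. The result covers every $n$-qubit circuit of efficiently specified sparse unitary gates and Grover diffusion operators. For each fixed $\gamma>0$, we construct a deterministic emulator that computes the final state to Euclidean error $\varepsilon$. It uses $O(2^n\log w)+\mathrm{poly}(n+w)$ bits of working memory and time $2^nT(T/\varepsilon)^{\gamma}\,\mathrm{poly}(n+w)$. The emulator cancels its truncation errors by propagating the discarded digits through the registers that already hold the state, and then retracing its steps exactly. We also show that all but $O(2^n)+\mathrm{poly}(n+w)$ of its bits can be borrowed from occupied memory and returned unchanged. The improvement is asymptotic, and our constants give no saving at present circuit sizes.

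## 1. Introduction

Classical emulators are a basic tool for developing and testing quantum algorithms. A state-vector emulator keeps all $2^n$ amplitudes of an $n$-qubit state, so its capacity depends on the number of bits it spends on each one. Fixed-point arithmetic keeps this number small, but each gate then introduces a truncation error, and these errors accumulate.

Choi, Lee, Choi and Lee [1] studied this accumulation for Grover's algorithm. They split the exact state into a fixed-point vector and a linearly evolving error vector. With $f$ fractional bits, they obtained an $\ell_2$ error of $O(2^{n-f})$ in the measurement distribution and proposed the rule $f=\lceil n-\log_2\ell_{2,\max}-1.03\rceil$ for a target error $\ell_{2,\max}$. Their work raises a general question: *how few bits per amplitude does an emulator need to run a long circuit accurately?*

The known efficient methods for general circuits use a number of bits logarithmic in the gate count $T$. Errors add along a unitary evolution [2], so $O(\log(T/\varepsilon))$ bits suffice. Betelu's model of unbiased rounding [3] gives a variance linear in $T$, which changes only the constant before $\log T$. Huffman, Pavlichin and Weissman [4] found logarithmic growth empirically for vector quantization, and the savings from data compression [5] depend on the states encountered. For linear systems, recent solvers use logarithmically many bits per unknown in general [7], or a constant number in a multigrid setting [8].

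Memory can also be traded for time. In the recursion of Aaronson and Chen [6], each halving of the memory multiplies the time by roughly the circuit depth. Reaching even $\sqrt{\log T}$ bits per amplitude takes on the order of $\log\log T$ halvings, so the overhead is superpolynomial for deep circuits. To our knowledge, no method for general circuits was known to use $o(\log T)$ bits per amplitude with overhead polynomial in $T$.

In this paper, we obtain $O(\log\log(T/\varepsilon))$ bits per amplitude with an arbitrarily small polynomial overhead. We start from the error decomposition of [1] and use it to cancel the error. There is no room for a separate error vector, so each discarded digit is added to the state itself. Its effect is found by running the remaining steps with and without it. This correction is affordable only on short sequences of steps, so we apply it recursively, with all levels sharing two registers.

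Several ingredients come from earlier work. Linear correction of rounding errors is classical [9, 10]. Running a linear computation twice on occupied memory and subtracting is a basic device of catalytic computation [11, 12]. Sharing registers between recursion levels underlies the algorithms of Ben-Or and Cleve [13] and of Cook and Mertz [14]. We also use the factorization of a rotation into three shears [15] and the invertibility of rounded shears [16].

These algebraic register programs rely on exact arithmetic. Our recursive calls are approximate, their errors depend on the entire contents of the registers, and the registers can grow at each level. Our construction makes the calls exactly reversible despite this dependence, and bounds the total growth by a factor of two.

Our contributions, in the model of Section 2.1 and with $w=\lceil\log_2(T/\varepsilon)\rceil$, are the following.

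1. **Doubly Logarithmic Memory.** For every fixed $\gamma>0$, any circuit of admissible unitary gates can be emulated deterministically with $O(2^n\log w)+\mathrm{poly}(n+w)$ bits in time $2^nT(T/\varepsilon)^\gamma\,\mathrm{poly}(n+w)$. All buffers are counted, and no structure in the gate sequence or the state is assumed (Theorem 1).
2. **Precision Formula.** The state registers need $n/2+O(\log w)$ fractional bits, in place of $n/2+w+O(1)$ (Section 4.2).
3. **Extensions.** The registers can be placed in borrowed memory. Local nonunitary gates of norm at most one can be handled to additive error, at a further cost in time (Section 4.3).

Section 2 fixes the model and reviews truncation error. Section 3 constructs and analyzes the emulator. Section 4 derives the resource bounds and the precision formula, and Section 5 concludes.

## 2. Fixed-Point Circuit Emulation: A Preliminary

### 2.1. Circuits and the Cost Model

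Throughout, $T\ge2$, $0<\varepsilon\le1/2$, logarithms have base two, and
$$w=\lceil\log(T/\varepsilon)\rceil\ge2 .$$

We call a unitary gate *admissible* in either of two cases.

- It has at most a fixed number of nonzero entries in each row and column. Given the gate's index and a row or column, the positions of these entries and their values to $P$ bits can be obtained in time $\mathrm{poly}(n+P+\log T)$.
- It is Grover's diffusion operator, the reflection about the uniform superposition.

The first case includes efficiently specified one- and two-qubit gates, Toffoli gates, and phase oracles given by a table or an efficient function.

We separate real and imaginary parts and put $N=2^{n+1}$. The gates become orthogonal matrices $U_1,\dots,U_T$, and the final state is
$$\psi=U_T\cdots U_1e_1\in\mathbb R^N,$$
where $e_1$ represents $|0^n\rangle$. We write $|v|$ for the Euclidean norm and
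$$\|v\|=|v|/\sqrt N\qquad(v\in\mathbb R^N\text{ or }\mathbb R^{2N}).$$
For matrices, $\|\cdot\|$ is the operator norm.

An *emulator* is a random-access machine with read-only access to the circuit. It writes the entries of a vector $\tilde\psi$ with $|\tilde\psi-\psi|\le\varepsilon$, in order, to a write-only output. All other storage counts as working memory, and time is measured in bit operations. By Cauchy–Schwarz, the measurement probabilities computed from $\tilde\psi$ have $\ell_1$ error at most
$$|\psi-\tilde\psi|\,(|\psi|+|\tilde\psi|)\le3\varepsilon .$$
This also bounds the $\ell_2$ error used in [1].

### 2.2. Storage of Fixed-Point Vectors

After scaling, a fixed-point vector is an integer vector. Its storage cost is controlled by its norm, even if a few entries are large.

**Lemma 1.** *Let $b$ be a nonnegative integer. A vector $v\in\mathbb Z^d$ with $|v|\le2^b\sqrt d$ can be stored in $d$ fields of $b$ bits and $O(d)$ further bits, so that any entry can be read in time $\mathrm{poly}(b+\log d)$.*

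*Proof.* Write $|v_i|=2^bq_i+s_i$ with $0\le s_i<2^b$. Store $s_i$ in the $i$th field and the sign in one further bit. Cauchy–Schwarz gives $\sum_iq_i\le d$. A self-delimiting binary code for $q_i$ has length $O(1+\log(1+q_i))$, so the concatenated codes take $O(d)$ bits. Pointers to every $\lceil\log(d+1)\rceil$th code take another $O(d)$ bits and give the stated access time. ∎

To update such a vector, we overwrite its fields in place and rebuild the other $O(d)$ bits.

Suppose that $x\in\mathbb Z^N$ is stored in this way and $\|x\|\le2^{O(w)}$. For an admissible gate $U$, any interval of entries of $Ux$ or $U^{\mathsf T}x$ can be computed to $O(w)$ fractional bits in time $N\,\mathrm{poly}(n+w)$. This needs $\mathrm{poly}(n+w)$ bits besides the result. For the diffusion operator, one first sums the real parts and the imaginary parts.

### 2.3. Forward Emulation and Truncation Error

A forward emulator applies each gate once and truncates to $f$ fractional bits. Each gate adds Euclidean error $O(\sqrt N2^{-f})$, so it suffices to take
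$$f=n/2+w+O(1).\tag{1}$$
By Lemma 1, this costs $O(w)$ stored bits per amplitude.

The logarithmic growth is real for such an emulator. As Betelu observes [3], rounding to nearest erases a phase rotation smaller than the rounding step, although $T$ rotations by $\pi/T$ form a $Z$ gate.

The accumulated error has an exact expression. If the $E_t$ are linear maps and $Z_t=E_tZ_{t-1}-d_t$, then telescoping gives
$$E_t\cdots E_{i+1}Z_i=Z_t+\sum_{s=i+1}^{t}E_t\cdots E_{s+1}\,d_s.\tag{2}$$
The emulator below evaluates the sum in Eq. (2) without allocating a register for it.

## 3. Theoretical Analysis of Emulation with Backtracking

### 3.1. Decomposition of a Circuit into Small Shears

**Setup.** Fix a positive integer $k$, which will control the tradeoff between memory and time. Let $J$ be the least power of two with $J\ge7200w^3$. Define
$$G=w^2,\qquad m=240w,\qquad K=J^k,\qquad L=3mGK,$$
$$\Lambda=J^{k+1},\qquad\lambda=\Lambda^{k+1},\qquad R=\Lambda^{k+2}.$$
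Then $K$ is even and
$$10L\le\Lambda.\tag{3}$$
The number $\lambda$ will be the base of a digit expansion, and $R$ will bound the registers.

Partition the $N$ coordinates into $G$ intervals, called *chunks*, of size at most $\lceil N/G\rceil$. Empty chunks are allowed. Let $P_c$ be the projection onto chunk $c$.

Put $D=\lceil\log T/\log K\rceil$ and pad the circuit with identity gates to length $K^D$. A *segment of level $j$* is a product $U_{(a+1)K^j}\cdots U_{aK^j+1}$ or its transpose. The whole circuit is a segment of level $D$. Every segment $W$ of level $j\ge1$ is a product $W_K\cdots W_1$ of segments of level $j-1$.

The emulator keeps two integer registers $X,Y\in\mathbb Z^N$. We write $Z=(X,Y)$, and $[\,\cdot\,]_X$ denotes the first component of such a pair.

**State Update.** Let $\theta=\pi/(2m)$. For an orthogonal matrix $V$, a *cycle* consists of the three exact shears
$$X\leftarrow X-\tan(\theta/2)\,V^{\mathsf T}Y,\qquad Y\leftarrow Y+\sin(\theta)\,VX,\qquad X\leftarrow X-\tan(\theta/2)\,V^{\mathsf T}Y.$$
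In the coordinates $(X,V^{\mathsf T}Y)$, its matrix is
$$\begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\sin\theta&1\end{pmatrix}\begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}=\begin{pmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{pmatrix}.$$
Thus a cycle is orthogonal, and $m$ cycles map $(X,Y)$ to $(-V^{\mathsf T}Y,VX)$.

Given $W=W_K\cdots W_1$, perform $m$ cycles with $V=W_1$, then $m$ cycles with $V=W_2$, and so on. Exchange the roles of $X$ and $Y$ for the factors of even index. Finally, split each shear into $G$ steps, one for each chunk of the register being modified.

This gives $L$ linear steps $E_1,\dots,E_L$ associated with $W$. Step $E_t$ has one register as its *source* and the other as its *target*, and acts by
$$\text{target}\leftarrow\text{target}+a_tP_{c_t}V_t\,(\text{source}).\tag{4}$$
Here $|a_t|\le\theta$, and $V_t$ is a segment of level $j-1$. Put $S_i=E_L\cdots E_{i+1}$, with $S_L=I$.

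**Lemma 2.** *We have $[S_0Z]_X=WX$ for every $Z$. Every product of consecutive steps has operator norm at most $1+1/(12w)$.*

*Proof.* The first $m$ cycles put $W_1X$ in the second register, and the next $m$ put $W_2W_1X$ in the first. Since $K$ is even, repeating this proves the identity.

Consecutive steps within one shear combine into a map of the form (4), with $P_{c_t}$ replaced by a larger coordinate projection. Such a map has norm at most $1+\theta$. Any consecutive product consists of whole cycles, which are orthogonal, and at most two incomplete cycles. Its norm is therefore at most
$$(1+\theta)^6\le e^{\pi/(80w)}\le1+\frac1{12w}.\qquad∎$$

The small angle is needed because recursive calls begin in the middle of a cycle. Any growth within a cycle compounds over the levels of the recursion.

### 3.2. Recursive Correction of Truncation Errors

For an integer $p\ge1$, define the tolerance
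$$\tau_p=R\Lambda^{-p}.$$
The procedure $\mathrm{EVAL}(W,i,c,p)$ will approximate $P_c[S_iZ]_X$ within $\tau_p$, where $Z$ is the content of the registers on entry. We call this vector the *exact value* of the call. For $i=0$, it equals $P_cWX$. At level zero we use only $i=0$ and define the exact value to be $P_cWX$.

**Digits.** Put $H=\lceil p/k\rceil-1$, so that $p-kH\ge1$. Expand a vector $u$ supported on one chunk as
$$u=r_0+\sum_{h=1}^H\lambda^{-h}r_h+\xi.\tag{5}$$
Here $r_0=\lfloor u\rfloor$ entrywise, the other $r_h$ have entries in $\{0,\dots,\lambda-1\}$, and $\xi$ has entries in $[0,\lambda^{-H})$. All these vectors are supported on the same chunk. Since $(k+1)(H+1)\ge p+1$,
$$\|r_h\|\le\lambda\quad(h\ge1),\qquad\|\xi\|\le\lambda^{-H}\le\lambda\Lambda^{-p-1}\le\tau_{p+1}.\tag{6}$$

**Algorithm 1.** The registers $X,Y$ are global, and all other variables are local. "Approximate on the grid $\delta$" means applying a fixed deterministic routine that replaces each entry in the relevant chunk by a multiple of $\delta$, with error at most $\delta$. Entries outside that chunk remain zero.

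```
procedure EVAL(W, i, c, p)
 1   if W has level 0:
         return P_c W X, approximated on the grid Λ^(-p)
 2   s ← 0;   H ← ⌈p/k⌉ − 1
 3   for t = i+1, ..., L:
 4       u ← INCREMENT(W, t, p), with digits r_0, ..., r_H as in (5)
 5       Z ← Z + r_0
 6       for h = 1, ..., H:
 7           Z ← Z + r_h;   s ← s + λ^(-h) · EVAL(W, t, c, p − kh)
 8           Z ← Z − r_h;   s ← s − λ^(-h) · EVAL(W, t, c, p − kh)
 9   s ← s + P_c X
10   for t = L down to i+1:
11       Z ← Z − ⌊INCREMENT(W, t, p)⌋
12   return s

procedure INCREMENT(W, t, p)
13   move chunk c_t of the target of E_t to a local buffer,
         leaving zeros in its place
14   if the source of E_t is Y: exchange the names X and Y
15   v ← EVAL(V_t, 0, c_t, p + 1)
16   undo line 14, then undo line 13
17   return a_t v, approximated on the grid Λ^(-p-1) and
         placed in the coordinates of the target register
```

Line 5 performs a truncated step. Lines 7 and 8 measure the effect of each discarded digit on the final answer. Lines 10 and 11 retrace the truncated steps.

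Line 13 makes this retracing possible. The call in line 15 works in both registers, so its rounding errors could otherwise depend on the chunk that is about to change.

### 3.3. Preservation of the Registers

Define the *rank* of a call at level $j$ with precision $p$ to be $2j+p$. Line 15 lowers the rank by one, and lines 7 and 8 lower it by $kh$. All ranks are positive, so the recursion terminates. In the next lemma, the registers may contain arbitrary integers.

**Lemma 3.** *Every call to EVAL restores the registers exactly. Its output is determined by its arguments and the initial registers, is supported on chunk $c$, and has entries in $\Lambda^{-2p}\mathbb Z$.*

*Proof.* The procedure is deterministic and never reads a caller's local variables. We prove the other claims by induction on the rank.

**Base Case.** A call at level zero only reads the registers, and its output has the required form.

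**Induction Step.** All subcalls restore the registers by induction. Hence INCREMENT restores them, as does each execution of lines 7 and 8 together.

Let $Z_i$ be the initial contents, and let $Z_t$ be the contents after line 5 in iteration $t$. Then
$$Z_t=Z_{t-1}+r_{t,0},$$
where $r_{t,0}$ is supported on the target chunk of $E_t$. Line 13 therefore produces the same registers from $Z_t$ as from $Z_{t-1}$. It follows that $\mathrm{INCREMENT}(W,t,p)$ returns the same vector in both states. Line 11 thus takes $Z_t$ to $Z_{t-1}$, and the backward loop ends at $Z_i$.

Every term added to $s$ is supported on chunk $c$. The term in line 9 is integral, and those in lines 7 and 8 have entries that are multiples of
$$\lambda^{-h}\Lambda^{-2(p-kh)}=\Lambda^{-2p+(k-1)h}.$$
These are multiples of $\Lambda^{-2p}$. ∎

### 3.4. Bounds on Register Growth and Emulation Error

Set
$$B_\rho=R\Bigl(1-\frac{\rho}{6w}\Bigr).$$
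Call an invocation of EVAL *safe* if its rank satisfies $\rho\le3w$ and its initial registers satisfy $\|Z\|\le B_\rho$.

**Lemma 4.** *During a safe call, all nested calls are safe and the registers satisfy $\|Z\|\le R$. The output differs from the exact value by at most $\tau_p$ in the norm $\|\cdot\|$.*

*Proof.* We again use induction on the rank.

**Base Case.** At level zero the registers do not change, and the error is at most $\Lambda^{-p}\le\tau_p$.

**Induction Step: Register Growth.** Keep the notation $Z_t$ from Lemma 3. We show, by a second induction on $t$, that
$$\|Z_t\|+\lambda\le B_{\rho-1}\qquad(i\le t\le L).\tag{7}$$
For $t=i$, this follows from $\lambda=R/\Lambda\le R/(6w)$.

Assume that Eq. (7) holds through $t-1$. Clearing a chunk and exchanging the registers do not increase the norm, so the call in line 15 for step $t$ is safe. Its exact value depends only on the source register, which line 13 leaves intact.

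The vector $u$ in line 4 therefore differs from the exact increment $E_tZ_{t-1}-Z_{t-1}$ by at most $\tau_{p+1}+\Lambda^{-p-1}\le2\tau_{p+1}$. With Eqs. (5) and (6), this gives
$$d_t:=E_tZ_{t-1}-Z_t=\sum_{h=1}^H\lambda^{-h}r_{t,h}+\eta_t,\qquad\|\eta_t\|\le3\tau_{p+1}.\tag{8}$$
The digit sum has norm at most one, and $\tau_{p+1}\le R\Lambda^{-2}=\Lambda^k$. Hence $\|d_t\|\le4\Lambda^k$, and the same bound holds for the earlier steps.

Equation (2), Lemma 2 and Eq. (3) now yield
$$\begin{aligned}
\|Z_t\|+\lambda&\le\Bigl(1+\frac1{12w}\Bigr)B_\rho+8L\Lambda^k+\lambda\\
&\le B_\rho+\frac R{12w}+\frac{2R}\Lambda\\
&\le B_{\rho-1}.
\end{aligned}$$
The last inequality uses $\Lambda\ge24w$. This proves Eq. (7).

Since $\|r_{t,h}\|\le\lambda$ for $h\ge1$, Eq. (7) shows that the calls in lines 7 and 8 are safe. By the proof of Lemma 3, the backward loop visits the same states $Z_t$ and repeats the same calls in line 15. Thus every subcall is safe, and induction gives the register bound throughout.

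**Induction Step: Error.** Substituting Eq. (8) into Eq. (2) gives the exact identity
$$S_iZ_i=Z_L+\sum_{t=i+1}^L\sum_{h=1}^H\lambda^{-h}\bigl(S_t(Z_t+r_{t,h})-S_tZ_t\bigr)+\sum_{t=i+1}^LS_t\eta_t.\tag{9}$$
Apply $P_c[\,\cdot\,]_X$ to both sides. The left side becomes the exact value of the call. Line 9 supplies the first term on the right exactly, and lines 7 and 8 approximate the two terms in each difference. After multiplication by its weight, each of these approximations has error at most
$$\lambda^{-h}\tau_{p-kh}=\Lambda^{-h}\tau_p.$$
The last sum in Eq. (9) is omitted, and Lemma 2 gives $\|S_t\eta_t\|\le6\tau_p/\Lambda$. The total error is therefore at most
$$L\Bigl(2\sum_{h\ge1}\Lambda^{-h}+\frac6\Lambda\Bigr)\tau_p\le\frac{10L}\Lambda\,\tau_p\le\tau_p.\qquad∎$$

### 3.5. Number of Recursive Calls

Each step creates several correction calls. Their weights are small, however, so they run at lower precision and cost much less.

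**Lemma 5.** *A call at level $j$ with precision $p$ generates at most $J^{(k+3)j+2p}$ calls to EVAL, including itself.*

*Proof.* Let $F(j,p)$ be the largest possible number of calls. Then $F(0,p)=1$, and for $j\ge1$,
$$F(j,p)\le1+2L\,F(j-1,p+1)+2L\sum_{h=1}^HF(j,p-kh).$$
Write $M=J^{(k+3)j+2p}$ and use induction on the rank. We have $F(j-1,p+1)\le M/\Lambda$ and $1\le M/\Lambda$. Since $2k\ge k+1$, we also have
$$F(j,p-kh)\le MJ^{-2kh}\le M\Lambda^{-h}.$$
Consequently,
$$F(j,p)\le\frac{1+2L+4L}{\Lambda}\,M\le M.\qquad∎$$

## 4. Resource Bounds and Precision Design

### 4.1. Memory and Running Time

**Theorem 1.** *Consider a circuit of $T\ge2$ admissible gates on $n$ qubits, in the model of Section 2.1. Let $0<\varepsilon\le1/2$ and $w=\lceil\log(T/\varepsilon)\rceil$. For every positive integer $k$ with $k^2\log w\le w$, a deterministic emulator outputs the final state to Euclidean error $\varepsilon$ using*
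$$O(2^nk^2\log w)+\mathrm{poly}(n+w)$$
*bits of working memory and*
$$2^n\,T\,(T/\varepsilon)^{O(1/k)}\,\mathrm{poly}(n+w)$$
*bit operations. The constants in $O(\cdot)$ are absolute, and the polynomials do not depend on $k$.*

*In particular, for every fixed $\gamma>0$, memory $O_\gamma(2^n\log w)+\mathrm{poly}(n+w)$ and time $O_\gamma\bigl(2^nT(T/\varepsilon)^\gamma\bigr)\,\mathrm{poly}(n+w)$ suffice.*

*Proof.* Let $W$ be the padded circuit, and let $p_0$ be the least positive integer with $\Lambda^{p_0}\ge3w/\varepsilon$. Initialize
$$X=\mu e_1,\qquad Y=0,\qquad\mu=\frac R2\,2^{\lfloor(n+1)/2\rfloor}.\tag{10}$$
For each chunk $c$ in order, output the entries of $\mu^{-1}\mathrm{EVAL}(W,0,c,p_0)$ in that chunk. By Lemma 3, every one of these calls starts from the same registers.

**Accuracy.** We have $R/3\le\mu/\sqrt N\le R/2$. Also $D\le w$ and $p_0\le w$, the latter because $\Lambda^w\ge3w\,2^{w-1}\ge3w/\varepsilon$. The initial calls thus have rank at most $3w$ and are safe.

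By Lemma 4, each output chunk has Euclidean error at most
$$\frac{\sqrt N\,\tau_{p_0}}\mu\le3\Lambda^{-p_0}\le\frac\varepsilon w.\tag{11}$$
The $w^2$ chunks are disjoint, so the total error is at most $\varepsilon$.

**Sizes of the Parameters.** Since $\log J=O(\log w)$ and $k^2\log w\le w$,
$$\log\Lambda=O(w/k),\qquad\log R=O(k^2\log w)=O(w).$$
The definitions of $D$ and $p_0$ give
$$K^D\le KT=2^{O(w)},\qquad\Lambda^{p_0}\le3w\Lambda/\varepsilon=2^{O(w)}.\tag{12}$$
The quantity $j+p$ never increases in a recursive call, so every precision satisfies $p\le D+p_0$. Since $\Lambda\le K^2$, Eq. (12) shows that $\Lambda^p=2^{O(w)}$ in every call.

**Memory.** By Lemmas 1 and 4, the two registers take $2N\log R+O(N)$ bits.

At most $3w$ calls to EVAL are active at once. Each, together with its call to INCREMENT, keeps a constant number of chunk buffers. These hold $s$, $u$, a returned value and a saved chunk. The digits are read from $u$ when needed.

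A returned value has norm at most $2R+\tau_1\le3R$, by Lemmas 2 and 4. Hence $\|u\|\le4R$, and at all times
$$\|s\|\le R+6LR\sum_{h\ge1}\lambda^{-h}\le2R.$$
Every buffer therefore has Euclidean norm at most $4R\sqrt N\le4Rw\sqrt{\lceil N/G\rceil}$. By Lemma 3 and line 17, its entries are multiples of $\Lambda^{-2p-2}$. After scaling, Lemma 1 stores it in $O(w\lceil N/G\rceil)$ bits. All buffers together take
$$O\bigl(w^2\lceil N/w^2\rceil\bigr)=O(N+w^2)$$
bits. Counters and scalar arithmetic take $\mathrm{poly}(n+w)$ bits. The total is
$$2N\log R+O(N)+\mathrm{poly}(n+w),\tag{13}$$
which gives the stated bound.

**Time.** Charge each register or buffer operation to the current call or to the adjacent recursive call. Each call receives a constant number of these operations, and each operation costs $N\,\mathrm{poly}(n+w)$.

By Lemma 5, the number of calls is at most $GK^DJ^{3D+2p_0}$. Here $K^D\le T\,2^{O(w/k)}$, and Eq. (12) gives
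$$J^D=(K^D)^{1/k}=2^{O(w/k)},\qquad J^{p_0}\le(\Lambda^{p_0})^{1/k}=2^{O(w/k)}.$$
Since $2^w\le(T/\varepsilon)^2$, the time bound follows.

For the last assertion, take $k$ to be an integer at least a sufficiently large constant times $1/\gamma$. If this violates $k^2\log w\le w$, then $w$ is bounded in terms of $\gamma$, and $k=1$ suffices. ∎

### 4.2. Equation for the Number of Fractional Bits

**Precision Formula.** By Eq. (10), one integer unit in a register represents the amplitude $1/\mu$. The registers therefore have
$$f=\Bigl\lfloor\frac{n+1}2\Bigr\rfloor-1+(k+1)(k+2)\bigl\lceil\log(7200w^3)\bigr\rceil\tag{14}$$
fractional bits. The term $n/2$ reflects the typical size $2^{-n/2}$ of an amplitude and costs no storage under Lemma 1. The storage cost comes from the last term, which replaces $w$ in Eq. (1).

*Table 1. Resources for large $w$. The memory omits an additive term $\mathrm{poly}(n+w)$, and the time omits a factor $\mathrm{poly}(n+w)$.*

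| Emulator | Bits per amplitude | Time |
|---|---|---|
| Forward | $O(w)$ | $2^nT$ |
| Theorem 1, fixed $\gamma$ | $O(\log w)$ | $2^nT(T/\varepsilon)^\gamma$ |
| Theorem 1, $k=\lceil\sqrt{\log w}\,\rceil$ | $O(\log^2w)$ | $2^nT(T/\varepsilon)^{o(1)}$ |

**Circuits of Grover Length.** For $T=\Theta(2^{n/2})$, Eq. (1) reads $f=n+\log(1/\varepsilon)+O(1)$, which has the form of the rule in [1]. For fixed $\gamma$ and $\varepsilon\ge2^{-O(n)}$, Eq. (14) instead gives
$$f=n/2+O(\log n).$$
The working memory falls from $O(n2^n)$ to $O(2^n\log n)$ bits. Plain Grover search can already be emulated more cheaply through its two-value representation [1]. The present bound also holds when that representation fails, for example when the oracle changes between iterations or other gates are interleaved.

**Practical Design Implications.** The saving concerns storage. The small buffers and the scalar arithmetic still use high precision, and their cost is included in Theorem 1. We have not optimized the constants or implemented the emulator. For $k=1$ and $w=50$, our parameters give $\log R=180$, so a forward emulator is smaller at that size.

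### 4.3. Borrowed Memory and Nonunitary Gates

Because the registers are restored exactly, they need not be empty at the start.

**Corollary 1.** *For fixed $\gamma>0$, the time bound of Theorem 1 can be met with $O(2^n)+\mathrm{poly}(n+w)$ bits of free memory and $O_\gamma(2^n\log w)$ borrowed bits. The borrowed bits may have arbitrary initial contents and are restored exactly.*

*Proof.* Use the parameters of Theorem 1 for error $\varepsilon/4$, and let the borrowed bits be the $2N$ register fields in Eq. (13). Copy the three highest bits of each field to free memory and clear them. The fields now represent a vector $Z$ with entries in $[0,R/8)$, so $\|Z\|\le R/4$.

For each chunk, run EVAL from $Z+(\mu e_1/2,0)$ and from $Z$. Both calls are safe. Subtract their outputs and divide by $\mu/2$. By linearity, this approximates the required chunk of $\psi$, with four times the error bound of the unmodified emulator. Finally, return to $Z$ and put back the saved bits. ∎

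Nonunitary gates can be reduced to unitary ones by Halmos's dilation [17]. Unitary simulation of contractions in small quantum space was studied in [18].

**Corollary 2.** *Let $A_1,\dots,A_T$ act on a bounded number of qubits each, have operator norm at most one, and be efficiently specified as in Section 2.1. For fixed $\gamma>0$, the unnormalized vector $A_T\cdots A_1|0^n\rangle$ can be output to additive Euclidean error $\varepsilon$ within the memory bound of Theorem 1. The time bound is multiplied by $O(T)$ for a deterministic emulator, or by $O(\varepsilon^{-2})$ for a randomized emulator with success probability at least $2/3$.*

*Proof.* Add one ancilla qubit. For $|\omega|=1$, replace $A_t$ by the unitary gate
$$\begin{pmatrix}I&0\\0&\omega I\end{pmatrix}\begin{pmatrix}A_t&(I-A_tA_t^*)^{1/2}\\(I-A_t^*A_t)^{1/2}&-A_t^*\end{pmatrix}.$$
Square roots of positive semidefinite matrices of fixed size are Hölder continuous and computable to $P$ bits in polynomial time. These gates are therefore admissible for the roots of unity used below.

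Let $\phi(\omega)$ be the component of the final state with ancilla zero. It is a polynomial in $\omega$ of degree at most $T$, has norm at most one on the unit circle, and satisfies
$$\phi(0)=A_T\cdots A_1|0^n\rangle.$$
Let $q$ be the least power of two greater than $T$. Then $\phi(0)$ is the average of $\phi(\omega)$ over the $q$th roots of unity.

Compute this average one chunk at a time, running Theorem 1 with error $\varepsilon/2$. One further chunk buffer suffices. The bound (11) is preserved by averaging, which proves the deterministic claim.

For the randomized claim, average each chunk over $r$ independent uniform roots, where $r$ is the least power of two with $r\ge12/\varepsilon^2$. The mean squared sampling error, summed over all chunks, is at most $1/r$. By Markov's inequality, the sampling error exceeds $\varepsilon/2$ with probability at most $1/3$. ∎

## 5. Conclusion

We have shown that the memory per amplitude in an efficient emulator need not grow like the logarithm of the circuit length. With repeated access to an admissible circuit and a write-only output, $O(\log\log(T/\varepsilon))$ bits per amplitude suffice, apart from an additive $\mathrm{poly}(n+w)$ bits in total. The time overhead is $(T/\varepsilon)^\gamma\,\mathrm{poly}(n+w)$ for any fixed $\gamma>0$.

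We have not proved a matching lower bound. It remains open whether a constant number of bits per amplitude, with no borrowed memory, suffices for general circuits with overhead polynomial in $T$. It also remains open whether a version of this method with small constants can help at realistic sizes.
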